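\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\gS}{\mathcal S}\newcommand{\gA}{\mathcal A}\newcommand{\gE}{\mathcal E}
\newcommand{\gT}{\mathcal T}\newcommand{\gB}{\mathcal B}\newcommand{\gR}{\mathcal R}
\newcommand{\gM}{\mathcal M}
\newcommand{\RB}{\mathbb R}\newcommand{\EB}{\mathbb E}\newcommand{\PB}{\mathbb P}
\newcommand{\GB}{\mathbb G}\newcommand{\ZB}{\mathbb Z}\newcommand{\DB}{\mathbb D}
\newcommand{\KS}{\mathrm{KS}}\newcommand{\ind}{\mathbf 1}
\newcommand{\cweak}{\rightsquigarrow}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\title{A Donsker Theorem for Distributional Reinforcement Learning:\\ Arbitrary Rewards and All Stationary Policies}
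\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the certainty-equivalence estimator $\hat F_n^\pi$ of the distribution function $F^\pi$ of the discounted return. The existing limit theorem in the Kolmogorov--Smirnov metric treats one fixed policy and requires reward densities. We prove that for every tabular Markov decision process with bounded rewards, $\sqrt n(\hat F_n^\pi-F^\pi)$ converges weakly to a Gaussian process, uniformly over all thresholds, all initial states and all stationary policies. The reward laws are unknown and may be deterministic or singular. Hence a single bootstrap band covers the return distributions of all stationary policies, including those selected from the data.

The proof rests on a new perturbation inequality. Changing the transition probabilities of a Markov reward process by a relative amount $\theta$ moves its return distribution by at most $\widetilde O\big(\theta(|\gS|+\sqrt{|\gS|/(1-\gamma)})\big)$ in the Kolmogorov--Smirnov metric, whatever the chain and the rewards. The inequality also gives a sample complexity bound for all policies at once. If $p_{\min}$ is the least positive transition probability and $(1-\gamma)^{-1}\le\max\{|\gS|,1/p_{\min}\}$, then $\widetilde\Theta(|\gS|^2/(p_{\min}\varepsilon^2))$ next-state samples per state-action pair are necessary and sufficient. Even consistency fails in total variation, or uniformly over time-dependent policies.
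\end{abstract}

\section{Introduction}

A policy is usually judged by its expected return. In medicine, finance and engineering one often needs to know something else, namely how likely the return is to fall below a given level. Distributional reinforcement learning \cite{bdm,bdr} addresses this by learning the whole law of the return. The Kolmogorov--Smirnov (KS) metric controls all such shortfall probabilities at once, and it is the metric behind confidence bands for distribution functions.

For independent observations, the theory of this metric needs no hypotheses. Donsker's theorem and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality hold for every law on the line. Zhang, Peng, Liang, Yang and Zhang \cite{zhang} began the corresponding theory for return distributions, where one observes transitions rather than returns. They proved root-$n$ bounds and a Gaussian limit for the certainty-equivalence estimator.

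Their KS theory has two restrictions. First, the rewards must have bounded densities. This excludes the standard model, in which the reward is a function of the state and the action. Return distributions in that model include the Bernoulli convolutions, which can be singular \cite{erdos}, and the Bellman operator is not a strict KS contraction. Second, the limit theorem is for a policy fixed in advance, whereas the policy of interest is usually chosen with the same data. The paper \cite{zhang} ends by asking for non-asymptotic and asymptotic results that hold uniformly over policies.

We therefore ask two questions: a) Does Donsker's theorem hold for the return distribution of every tabular model? b) Does it hold for all stationary policies simultaneously? The answer to both is yes.

\subsection{Our Contributions}

Write $H=(1-\gamma)^{-1}$. We observe $n$ transitions from each state-action pair.
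\begin{enumerate}
\item We prove a KS perturbation inequality with absolute constants for the return of any finite Markov reward process (Theorem~\ref{thm:pert}). It involves no density, mixing time or lower bound on transition probabilities.
\item When the reward laws are known or deterministic, we show that $n=\widetilde O(|\gS|^2(H+1/p_{\min})/\varepsilon^2)$ gives KS error $\varepsilon$ for all stationary policies and all rewards at once. We prove a lower bound $\Omega((H+|\gS|^2/p_{\min})/\varepsilon^2)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Our main result is a Donsker theorem, together with a DKW-type inequality, that is uniform over stationary policies and allows arbitrary unknown reward laws on $[0,1]$ (Theorem~\ref{thm:donsker}). It gives asymptotically exact simultaneous bootstrap bands (Theorem~\ref{thm:band}). To our knowledge it is new even for one policy.
\item At the technical level, the difficulty is that policies can make rewards arbitrarily rare. The event that the return is at most $x$ may then remain undecided for much longer than $H$ steps. As a result $\pi\mapsto F^\pi$ need not be KS-continuous, its range need not be totally bounded, and covering arguments fail. We work instead with the Markov chain that records how much return is still needed to reach $x$.
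\end{enumerate}

\subsection{Related Works}

\paragraph{Distributional Reinforcement Learning}
The closest work is \cite{zhang}. Under its density assumption, it sketches a covering argument for finite-sample bounds over policies. With unknown rewards, its KS limit theorem requires a root-$n$ reward estimator with bounded density, for which it points to parametric families. Its other closing question, the optimal horizon dependence in the $1$-Wasserstein metric, was settled in \cite{rowland,pzz}. Quantile fixed points are studied in \cite{cpz,cz} for a fixed policy and positive reward densities. Like us, \cite{cz} measures transition errors on a relative scale.

\paragraph{Statistical Inference in Reinforcement Learning}
For a fixed policy, Peng and Zhang \cite{pz} prove a central limit theorem and bootstrap validity for distributional temporal-difference learning in the Cram\'er ($L^2$) norm, with a local theory near finitely many thresholds. Bands based on importance sampling appear in \cite{chandak}, and \cite{wan} gives bounds uniform over policies in contextual bandits. The model-based bootstrap for value functions is analyzed in \cite{su}.

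\paragraph{Perturbation Theory of Markov Chains}
Most perturbation bounds depend on an ergodicity constant \cite{mitrophanov,rudolf}. O'Cinneide \cite{ocinneide} showed that, under relative perturbations, the stationary distribution has a condition number depending only on the number of states; see also \cite{thiede}. Theorem~\ref{thm:pert} is a result of this kind for the law of the discounted return.

\paragraph{Perpetuities and Self-similar Measures}
Plug-in estimation for perpetuities and linear processes is studied in \cite{grubel,schick}. Hata and Yamaguti \cite{hata} found that, for Bernoulli rewards and $\gamma=1/2$, the derivative of the distribution function in the success probability at $1/2$ is a rescaled Takagi function. So our Gaussian limits can be nowhere differentiable. Our proofs borrow conditional symmetrization from the theory of perpetuities (due to Grincevi\v{c}ius; see \cite{air}), reward shaping from \cite{ng}, and approximation by step functions from \cite{gill}.

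\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:analysis} states the non-asymptotic and asymptotic results, and Section~\ref{sec:inference} applies them to inference. Section~\ref{sec:discussion} describes what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting and the Estimator}

A Markov decision process (MDP) is a tuple $M=\langle\gS,\gA,Q,\gamma\rangle$. The sets $\gS$ and $\gA$ are finite, $\gamma\in(0,1)$, and $Q_{s,a}$ is an arbitrary joint law on $[0,1]\times\gS$ of the reward and the next state. We put
\[
H=(1-\gamma)^{-1},\qquad \Lambda=H\log(2H).
\]
An \emph{edge} is a triple $e=(s,a,s')$ with $P_e:=Q_{s,a}([0,1]\times\{s'\})>0$. Let $\gE$ be the set of edges and $p_{\min}=\min_{e\in\gE}P_e$. Let $D\le\min\{|\gS|,1/p_{\min}\}$ be the largest number of edges that leave one pair $(s,a)$. We write $U_e$ for the distribution function of the reward given the edge $e$, and $J_e=P_eU_e$. The family $J=(J_e)_{e\in\gE}$ determines $Q$. An edge is \emph{noisy} if its reward law is not a point mass.

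Let $\Pi$ be the set of all stationary randomized policies $\pi\colon\gS\to\Delta(\gA)$. For $\pi\in\Pi$, the return and its distribution function are
\[
G=\sum_{t\ge0}\gamma^tR_t,\qquad F^\pi(s,x)=\PB^\pi(G\le x\mid S_0=s).
\]
We regard $F$ as an element of $\ell^\infty(\Pi\times\gS\times\RB)$, with supremum norm $\|\cdot\|$. Thus $\|F'-F\|$ is the largest KS distance over all policies and initial states. A Markov reward process (MRP) is an MDP with one action. A policy induces the MRP $Q_s=\sum_a\pi(a\mid s)Q_{s,a}$.

A generative model supplies independent draws $(R_i^{s,a},S_i^{s,a})\sim Q_{s,a}$ for $i\le n$ and all $(s,a)$. Their empirical laws define an MDP with
\[
\hat J_{n,(s,a,s')}(r)=\frac1n\sum_{i=1}^n\ind\{R_i^{s,a}\le r,\ S_i^{s,a}=s'\},\qquad \hat P_e=\hat J_{n,e}(1).
\]
The certainty-equivalence estimator $\hat F_n$ is the family of return distribution functions of this MDP. No smoothing is used. When the reward laws are known, as in the main setting of \cite{zhang}, we write $\check F_n$ for the estimator built from $\hat P$ and the true $U$. If no edge is noisy, then $\check F_n=\hat F_n$.

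\subsection{The Distributional Bellman Equation}

Let $\DB$ be the space of families $\beta=(\beta_e)_{e\in\gE}$ of c\`adl\`ag functions that vanish on $(-\infty,0)$ and are constant on $[1,\infty)$, with the supremum norm. For bounded measurable $f$ on $\gS\times\RB$ and for $\beta\in\DB$, define
\begin{align*}
\gT^\pi f(s,x)&=\sum_a\pi(a\mid s)\int f\Big(s',\frac{x-r}{\gamma}\Big)\,Q_{s,a}(dr,ds'),\\
\gB^\pi\beta(s,x)&=\sum_{a,s':\,(s,a,s')\in\gE}\pi(a\mid s)\int\beta_{(s,a,s')}(x-\gamma g)\,F^\pi(s',dg).
\end{align*}
The distributional Bellman equation reads $F^\pi=\gT^\pi F^\pi=\gB^\pi J$.

Call $f$ \emph{regular} if it is bounded, right-continuous in $x$, and zero for $x\notin[0,H]$. The operator $\gT^\pi$ contracts $\max_s\int|f(s,x)|\,dx$ by the factor $\gamma$. Hence the linearized equation
\begin{equation}\label{eq:lin}
f=\gT^\pi f+\gB^\pi\beta
\end{equation}
has at most one regular solution.

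\section{Statistical Analysis}\label{sec:analysis}

\subsection{Results on Non-asymptotic Analysis}

We begin with the perturbation inequality.

\begin{theorem}\label{thm:pert}
Let two MRPs on $\gS$ have discount factor $\gamma$ and kernels $Q_s$ and $Q_s'=(1+h_s)Q_s$. Their return distribution functions satisfy
\[
\sup_{s,x}|F'(s,x)-F(s,x)|\le 11\Big(\Lambda\sum_{s\in\gS}\|h_s\|^2_{L^2(Q_s)}\Big)^{1/2}+2000\sum_{s\in\gS}\|h_s\|_{L^\infty(Q_s)}.
\]
\end{theorem}

The examples used for Theorem~\ref{thm:lower} show that $\Lambda$ cannot be replaced by $o(H)$, and that the second term is attained up to a constant.

The first term pays for the first $O(\Lambda)$ visits to each state, by a likelihood ratio argument. The substance of the theorem is that all later visits to $s$ together cost only $O(\|h_s\|_\infty)$, however many of them matter. To see this we cut the trajectory into excursions from $s$. Each excursion acts on the remaining threshold by a random expanding affine map. While the threshold moves away from a suitable center, the effects of the perturbation telescope, because a distribution function is monotone. We prove that, after $O(\Lambda)$ excursions, the expected number of moves toward the center is bounded by an absolute constant. The details are in Appendix~\ref{app:pert}.

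\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every transition kernel and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all choices of the reward laws $U$,
\[
\|\check F_n-F\|\le C\sqrt{\Big(D|\gS|\Lambda+\frac{|\gS|^2}{p_{\min}}\Big)\frac{\log(2|\gS|^2|\gA|/\delta)}{n}}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge16$, $p\in(0,1/4]$ and $\gamma\ge1/2$. For every estimator $\tilde F$ there is an MDP with at most $d$ states, two actions, known deterministic rewards and $p_{\min}\ge p$ on which, with probability at least $1/4$,
\[
\|\tilde F-F\|\ge c_1\min\Big\{1,\sqrt{\frac{H+d^2/p}{n}}\Big\}.
\]
Here $c_1>0$ is an absolute constant.
\end{theorem}

If $H\le\max\{|\gS|,1/p_{\min}\}$, then $D|\gS|H\le|\gS|^2/p_{\min}$. The minimax sample complexity is then $\widetilde\Theta(|\gS|^2/(p_{\min}\varepsilon^2))$ per state-action pair. For a bounded number of states it is $\widetilde\Theta((H+1/p_{\min})/\varepsilon^2)$ at every horizon. In particular, no DKW inequality for return distributions can have a constant that depends only on $|\gS|$, $|\gA|$ and $\gamma$.

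\subsection{Results on Asymptotic Analysis}

We now let the reward laws be unknown. By the classical Donsker theorem, $\sqrt n(\hat J_n-J)\cweak\GB$ in $\DB$. The limit is a tight centered Gaussian element. Its blocks for different pairs $(s,a)$ are independent, and for edges $e,e'$ leaving the same pair,
\[
\mathrm{Cov}(\GB_e(r),\GB_{e'}(r'))=\ind\{e=e'\}J_e(r\wedge r')-J_e(r)J_{e'}(r').
\]

\begin{theorem}\label{thm:donsker}
For every MDP $M$ the following hold.
\begin{enumerate}
\item[(a)] There is $c_M>0$ such that $\PB(\sqrt n\|\hat F_n-F\|>u)\le2|\gE|e^{-c_Mu^2}$ for all $n\ge1$ and $u>0$.
\item[(b)] We have
\[
\sqrt n(\hat F_n-F)\cweak\ZB\quad\text{in }\ell^\infty(\Pi\times\gS\times\RB).
\]
The limit is a tight centered Gaussian element. Almost surely, for every $\pi$, $\ZB^\pi$ is the unique regular solution of $\ZB^\pi=\gT^\pi\ZB^\pi+\gB^\pi\GB$.
\end{enumerate}
\end{theorem}

The theorem follows from a deterministic statement. Let $\gM$ be the set of MDPs whose edges lie in $\gE$ and which pay the same reward as $M$ on each edge that is not noisy in $M$. We identify $\gM$ with a convex subset of $\DB$. It contains $\hat J_n$ almost surely. Let $\DB_0$ be the closed linear span of $\gM-J$, and let $\Phi(J')$ be the family of return distribution functions of $J'\in\gM$.

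\begin{theorem}\label{thm:had}
For every MDP $M$ there are a constant $C_M$ and a bounded linear map $\dot\Phi\colon\DB_0\to\ell^\infty(\Pi\times\gS\times\RB)$ such that:
\begin{enumerate}
\item[(a)] $\|\Phi(J')-\Phi(J)\|\le C_M\|J'-J\|$ for all $J'\in\gM$;
\item[(b)] if $J_n\in\gM$, $t_n\downarrow0$ and $(J_n-J)/t_n\to\beta$, then $(\Phi(J_n)-\Phi(J))/t_n\to\dot\Phi(\beta)$;
\item[(c)] for all $\beta\in\DB_0$ and $\pi\in\Pi$, $\dot\Phi(\beta)^\pi$ is the regular solution of \eqref{eq:lin}.
\end{enumerate}
\end{theorem}

Thus $\Phi$ is Hadamard differentiable at every model. To prove this, we shape the rewards so that the most likely edge from each state has median reward zero. The comparison of $G$ with $x$ is then decided after a number of ``active'' edges that has geometric tails. The waiting times between active edges can be arbitrarily long. Nevertheless, their laws are uniformly smooth in total variation under relative perturbations. Theorem~\ref{thm:pert} controls the interaction between reward errors and transition errors. See Appendix~\ref{app:had}.

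\paragraph{Extension: Other Sampling Schemes}
Theorem~\ref{thm:had} does not refer to the data. It gives a Donsker theorem under any sampling scheme for which the empirical model has a tight Gaussian limit in $\DB$. For example, suppose that $m$ state-action pairs are drawn independently from a law $\xi$ of full support. Conditioning on the counts shows that the limit at scale $\sqrt m$ is the image under $\dot\Phi$ of $(\GB_{(s,a,s')}/\sqrt{\xi(s,a)})_{(s,a,s')\in\gE}$.

\paragraph{Limits of the Theorem}
The metric cannot be strengthened to total variation, and stationarity cannot be dropped.

\begin{proposition}\label{prop:neg}
\emph{(a)} There is a one-state MRP whose estimated and true return laws are at total variation distance $1$ for every $n$, almost surely.
\emph{(b)} There is a two-state MDP with deterministic rewards for which the supremum of the KS error over deterministic time-dependent policies is $1$ for every $n$, almost surely.
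\end{proposition}

\section{Statistical Inference}\label{sec:inference}

Fix a nonempty class $\Pi_0\subseteq\Pi$, and let $\|\cdot\|_{\Pi_0}$ be the supremum over $\Pi_0\times\gS\times\RB$. Draw $n$ indices with replacement from $\{1,\dots,n\}$, and compute the estimator $\hat F_n^*$ from the corresponding observations. For $\alpha\in(0,1)$, let $\hat\rho_n$ be the $(1-\alpha)$-quantile of $\|\hat F_n^*-\hat F_n\|_{\Pi_0}$ given the data.

\begin{theorem}\label{thm:band}
For every MDP and every $\Pi_0$, either $\|\hat F_n-F\|_{\Pi_0}=0$ almost surely for all $n$, or
\[
\lim_{n\to\infty}\PB\Big(|\hat F_n^\pi(s,x)-F^\pi(s,x)|\le\hat\rho_n\ \text{ for all }\pi\in\Pi_0,\ s\in\gS,\ x\in\RB\Big)=1-\alpha.
\]
In both cases $\hat\rho_n=O_P(n^{-1/2})$.
\end{theorem}

The following statements all hold on the one coverage event.

\begin{example}[Quantiles of a learned policy]
Let $\hat\pi\in\Pi_0$ depend on the data in any way. Let $\hat q(\tau)=\inf\{x:\hat F_n^{\hat\pi}(s,x)\ge\tau\}$. For all $\tau\in(0,1)$, the true $\tau$-quantile of the return of $\hat\pi$ lies in $[\hat q(\tau-\hat\rho_n),\hat q(\tau+\hat\rho_n)]$. No density needs to exist.
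\end{example}

\begin{example}[Optimal shortfall probability]
For every target $x$, the value $\inf_{\pi\in\Pi_0}F^\pi(s,x)$ is within $\hat\rho_n$ of its plug-in estimate. Any empirical minimizer is $2\hat\rho_n$-optimal in $\Pi_0$. The minimizer need not be unique.
\end{example}

\begin{example}[Uniform advantage]
The probability that the return of $\pi$ is at least an independent return of $\pi_0$ was proposed in \cite{zhang} for comparing policies. It is within $2\hat\rho_n$ of its plug-in estimate for all $\pi,\pi_0\in\Pi_0$. No sample splitting is needed.
\end{example}

\section{Discussions}\label{sec:discussion}

We have shown that, in a tabular MDP, Donsker's theorem and bootstrap bands require no regularity of the reward laws and hold for all stationary policies together.

Several questions remain. When $H>\max\{|\gS|,1/p_{\min}\}$, our upper and lower bounds differ by a factor of up to $D|\gS|$, apart from logarithms. The constants in Theorem~\ref{thm:had} depend on the model, and we give no rate for the coverage error in Theorem~\ref{thm:band}. Finally, our results are statistical, and we do not address the cost of computing a supremum over a large policy class.

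\appendix

\section{Notations and Basic Facts}

We consider maps $\phi(g)=(1-\kappa)c+\kappa g$ with \emph{slope} $\kappa\in[0,\gamma]$ and \emph{center} $c\in\RB$. For real $x$, put $\phi^-(x)=c+(x-c)/\kappa$ if $\kappa>0$. If $\kappa=0$, put $\phi^-(x)=+\infty$ for $x\ge c$ and $\phi^-(x)=-\infty$ for $x<c$. Also put $\phi^-(\pm\infty)=\pm\infty$. Then $\phi(g)\le x$ if and only if $g\le\phi^-(x)$.

Let $\phi_1,\phi_2,\dots$ be i.i.d.\ with a law $\mu$ whose centers are bounded. The limit of $\phi_1\circ\dots\circ\phi_k(g)$ does not depend on $g$ and is called the \emph{perpetuity} of $\mu$. Its distribution function satisfies
\begin{equation}\label{eq:harm}
F(x)=\int F(\phi^-(x))\,\mu(d\phi),\qquad x\in[-\infty,\infty].
\end{equation}
The \emph{threshold chain} started at $x\in\RB$ is $X_0=x$, $X_k=\phi_k^-(X_{k-1})$. We write $\Gamma_k=\kappa_1\cdots\kappa_k$ and $K=\lceil240\Lambda\rceil$. We will use $\gamma\le e^{-1/H}$, $\Lambda\ge\log2$ and $K\le242\Lambda$.

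\section{Analysis of Theorem~\ref{thm:pert}}\label{app:pert}

The first lemma is an anti-concentration bound for the threshold chain.

\begin{lemma}\label{lem:anti}
Suppose $0$ is a median of $c$. Let $y>0$ and $q=q(y):=\PB(|c|\ge y/(4H))$. For every $k\ge K$ and every interval $I\subset\RB$ of length at most $2y$,
\[
\PB(X_k\in I)\le\omega_k:=e^{-qk/80}+e^{-k/(80H)}.
\]
\end{lemma}

\begin{proof}
Put $m=\lfloor k/4\rfloor$. Then $m\ge k/5$ and $\gamma^{-(k-2m)}\ge16H^3$. For $j\le m$ let
\[
\Delta_j=(1-\kappa_{2j-1})(1-\kappa_{2j})|c_{2j-1}-c_{2j}|,\qquad a_j=\Gamma_{2j-2}\Delta_j.
\]
The maps $\phi_{2j-1}\circ\phi_{2j}$ and $\phi_{2j}\circ\phi_{2j-1}$ have the same slope and differ by the constant $\pm\Delta_j$. Call $j$ \emph{good} if $\Delta_j\ge y/(4H^3)$. Since $0$ is a median and $1-\kappa\ge1/H$, the probability $q'$ that $j$ is good is at least $q/2$. Call the dyadic intervals $[2^i,2^{i+1})$ \emph{bins}. Let $B_j$ be the number of bins that contain $a_i$ for some good $i\le j$.

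\emph{Step 1: symmetrization.} Condition on the unordered pairs $\{\phi_{2j-1},\phi_{2j}\}$ for $j\le m$, and on $\phi_{2m+1},\dots,\phi_k$. This fixes $\Gamma_k$, $B_m$ and all $a_j$. The variable $\Sigma=\phi_1\circ\dots\circ\phi_k(0)$ is then a constant plus $\sum_j\xi_ja_j$, where the $\xi_j\in\{0,1\}$ are independent fair bits. The event $X_k\in I$ means that $\Gamma_k>0$ and $\Sigma\in x-\Gamma_kI$.

Every good $j$ has $a_j\ge4y\Gamma_k$. Take one good index from each occupied bin of the more frequent parity. This gives at least $B_m/2$ coefficients whose successive ratios exceed $2$. Distinct subset sums of these coefficients differ by at least the smallest of them, which exceeds the length of $\Gamma_kI$ when $\Gamma_k>0$. So, given the other bits, at most one choice of these bits puts $X_k$ in $I$. Hence
\[
\PB(X_k\in I)\le\EB[2^{-B_m/2};\ \Gamma_k>0].
\]

\emph{Step 2: many bins are occupied.} Let $\lambda_j=\PB(B_j>B_{j-1}\mid\phi_1,\dots,\phi_{2j-2})$, and let $\Delta$ be an independent copy of $\Delta_1$. On $\{\Gamma_k>0\}$, the difference $q'-\lambda_j$ is at most the probability, over $\Delta$ alone, that $\Delta\ge y/(4H^3)$ and $\Gamma_{2j-2}\Delta$ lies in one of the $B_m$ finally occupied bins. We have $\Gamma_{2j}\le e^{-2/H}\Gamma_{2j-2}$. So, for fixed $\Delta$, a given bin contains $\Gamma_{2j-2}\Delta$ for at most $2H$ values of $j$. Summing over $j$ gives
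\[
\sum_{j\le m}\lambda_j\ge q'(m-2HB_m)\qquad\text{on }\{\Gamma_k>0\}.
\]
Since $1-2^{-1/2}>1/4$, the process $2^{-B_j/2}\exp(\frac14\sum_{i\le j}\lambda_i)$ is a supermartingale. Splitting according to whether $B_m\le m/(4H)$, we get
\[
\EB[2^{-B_m/2};\ \Gamma_k>0]\le e^{-q'm/8}+2^{-m/(8H)}\le\omega_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inward}
Suppose $0$ is a median of $c$. Then $N=\#\{k>K:|X_k|<|X_{k-1}|\}$ satisfies $\EB N\le200$.
\end{lemma}

\begin{proof}
Suppose $|X_k|<|X_{k-1}|$. Then both are finite and $X_{k-1}=(1-\kappa_k)c_k+\kappa_kX_k$. Hence
\[
(1-\kappa_k)|X_{k-1}|<(1-\kappa_k)|c_k|<2|X_{k-1}|,
\]
so $|c_k|/(2H)<|X_{k-1}|<|c_k|$. Since $c_k$ is independent of $X_{k-1}$,
\[
\EB N\le\EB\,T(|c|),\qquad T(y):=\sum_{k\ge K}\PB\Big(\frac y{2H}<|X_k|<y\Big).
\]
Clearly $T(0)=0$. Fix $y>0$. Call step $k$ \emph{big} if $|c_k|\ge y/(4H)$, and \emph{small} otherwise. For $\kappa>0$ we have $\phi^-(x)=x+(1/\kappa-1)(x-c)$ and $1/\kappa-1\ge1/H$. So a small step from $|x|>y/(2H)$ multiplies $|x|$ by at least $1+1/(2H)$. This is also true for $\kappa=0$.

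Cut the times $k\ge K$ into runs. A run starts at time $K$ and at each time $k>K$ whose step is big. Within one run, $|X|$ visits $(y/(2H),y)$ at most
\[
1+\frac{\log(2H)}{\log(1+1/(2H))}\le1+3\Lambda\le5\Lambda
\]
times. It makes no visit unless the run starts in $(-y,y)$.

The event $|X_k|<y$ forces $X_{k-1}\in\phi_k([-y,y])$, which is an interval of length at most $2y$. By independence and Lemma~\ref{lem:anti}, $\PB(\text{step $k$ is big},\,|X_k|<y)\le q\,\omega_{k-1}$ for $k>K$. Using $\sum_{k\ge K}e^{-uk}\le(1+1/u)e^{-uK}$, we obtain
\[
T(y)\le5\Lambda\Big(\omega_K+\sum_{k\ge K}q\,\omega_k\Big)\le410\Lambda\big(e^{-q(y)K/80}+He^{-K/(80H)}\big).
\]
Let $c'$ be an independent copy of $c$. Then $q(|c|)\ge\PB(|c'|\ge|c|\mid c)$, which is stochastically at least as large as a uniform variable on $[0,1]$. Hence $\EB e^{-q(|c|)K/80}\le80/K\le1/(3\Lambda)$. Also $\Lambda He^{-K/(80H)}\le\Lambda H(2H)^{-3}\le1/8$. Thus $\EB N\le410(1/3+1/8)\le200$.
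\end{proof}

\begin{lemma}\label{lem:one}
Let $\mu'=(1+h)\mu$ with $|h|\le\theta\le1/2$. Let $G$ be the perpetuity of $\mu$, and let $F'$ be the distribution function of the perpetuity of $\mu'$. Let $\phi_1,\phi_2,\dots$ be i.i.d.\ with law $\mu'$ and independent of $G$. Then
\[
\sup_x\big|F'(x)-\PB(\phi_1\circ\dots\circ\phi_K(G)\le x)\big|\le1000\,\theta.
\]
\end{lemma}

\begin{proof}
Translate the line so that $0$ is a median of $c$ under $\mu'$. Let $F$ be the distribution function of $G$. The function $\psi(y)=F(y)-F(-y)$ is nondecreasing from $[0,\infty]$ to $[0,1]$.

By \eqref{eq:harm}, $F(\phi^-(x))-F(x)$ has $\mu$-mean zero. Its positive part (if $x\ge0$) or its negative part (if $x<0$) is at most $(\psi(|\phi^-(x)|)-\psi(|x|))^+$. Since $\mu\le2\mu'$,
\begin{align*}
\Big|\int[F(\phi^-(x))-F(x)]\,d\mu'\Big|
&\le\theta\int|F(\phi^-(x))-F(x)|\,d\mu\\
&\le4\theta\int\big(\psi(|\phi^-(x)|)-\psi(|x|)\big)^+d\mu'.
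\end{align*}
Let $X_k$ be the threshold chain under $\mu'$, and put $F_k(x)=\PB(\phi_1\circ\dots\circ\phi_k(G)\le x)=\EB F(X_k)$. After time $K$, the total increase of $\psi(|X_k|)$ is at most $1$ plus its total decrease, and the total decrease is at most $N$. By Lemma~\ref{lem:inward},
\[
\sum_{k>K}|F_k(x)-F_{k-1}(x)|\le4\theta(1+\EB N)\le1000\,\theta.
\]
We have $F_k(x)\to F'(x)$ at continuity points of $F'$. Right-continuity extends the bound to all $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Let $\theta_s=\|h_s\|_\infty$. We may assume that every $\theta_s\le1/2$, since otherwise the bound is trivial. Fix an initial state and a threshold $x$. For $t\in[0,1]^\gS$ let $f(t)=\PB_t(G\le x)$, where $\PB_t$ uses the kernels $Q^t_s=(1+t_sh_s)Q_s$. Put $g_s=h_s/(1+t_sh_s)$. Then
\[
|g_s|\le2\theta_s,\qquad\int g_s\,dQ_s^t=0,\qquad\int g_s^2\,dQ^t_s\le2\|h_s\|_{L^2(Q_s)}^2.
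\]

Fix $s$. An excursion from $s$ with return time $\tau\in\{1,2,\dots,\infty\}$ defines the map $g\mapsto\sum_{i<\tau}\gamma^iR_i+\gamma^\tau g$. Its slope is at most $\gamma$ and its center lies in $[0,H]$. By the strong Markov property, $G$ has the law of $\phi_0(G_s)$. Here $G_s$ is the perpetuity of i.i.d.\ excursion maps, and $\phi_0$ is an independent nondecreasing affine map given by the path before the first visit to $s$. The law of $\phi_0$ does not depend on $t_s$.

Let $t'\in[0,1]^\gS$ be obtained from $t$ by adding $\epsilon$ to $t_s$, where $|\epsilon|\le1/2$. This multiplies the law of an excursion by $1+\epsilon g_s$, evaluated at its first transition. So the law of the excursion map changes by a relative amount of at most $2\theta_s|\epsilon|\le1/2$. Let $V_s$ be the set of times of the first $K$ visits to $s$, or of all visits if there are fewer. Lemma~\ref{lem:one}, applied conditionally on $\phi_0$, gives
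\[
\Big|f(t')-\EB_t\Big[\ind\{G\le x\}\prod_{i\in V_s}\big(1+\epsilon g_s(R_i,S_{i+1})\big)\Big]\Big|\le2000\,\theta_s|\epsilon|.
\]
We have dropped the factors of excursions that the trajectory never starts. They do not affect $G$ and integrate to one.

It follows that $f$ is Lipschitz. At every interior point where it is differentiable,
\[
\big|\partial_sf(t)-\EB_t[\ind\{G\le x\}L_s]\big|\le2000\,\theta_s,\qquad L_s=\sum_{i\in V_s}g_s(R_i,S_{i+1}).
\]
The event $i\in V_s$ is determined by $S_0,\dots,S_i$. So $L=\sum_sL_s$ is a sum of martingale differences, with $\EB_tL=0$ and $\EB_tL^2\le2K\sum_s\|h_s\|_{L^2(Q_s)}^2$. Therefore
\[
|\EB_t[\ind\{G\le x\}L]|\le\tfrac12(\EB_tL^2)^{1/2}\le11\Big(\Lambda\sum_s\|h_s\|^2_{L^2(Q_s)}\Big)^{1/2}.
\]
By Rademacher's theorem, $|\sum_s\partial_sf|$ is bounded almost everywhere by the right-hand side of Theorem~\ref{thm:pert}. Integrate along almost every line parallel to the diagonal of the cube, and use the continuity of $f$. This gives the same bound for $|f(1,\dots,1)-f(0,\dots,0)|$.
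\end{proof}

\section{Analysis of Theorem~\ref{thm:had}}\label{app:had}

In this appendix $d=|\gS|$. The constants $C$ and $\rho\in(0,1)$ depend only on $M$, and never on $(\pi,s,x)$. We write $F[P',U']$ for $F^\pi(s,x)$ in the model $(P',U')\in\gM$.

Under $\pi$, the edge $e=(s,a,s')$ has weight $w_e=\pi(a\mid s)P_e$. Let $e_t=(S_t,A_t,S_{t+1})$. Given the edges, the rewards are independent. The remaining threshold at time $t$ is
\[
X_t=\gamma^{-t}\Big(x-\sum_{i<t}\gamma^iR_i\Big).
\]
Once $X_t$ leaves $[0,H]$ it never returns, and the event $\{G\le x\}$ is decided.

\subsection{Few Active Edges Matter}

Given $v\colon\gS\to[0,H]$, call $e=(s,a,s')$ \emph{idle} if its reward in $M$ equals $v(s)-\gamma v(s')$ almost surely. Call it \emph{active} otherwise. Noisy edges are always active.

\begin{lemma}\label{lem:active}
There are $C$, $\rho$ and $\epsilon_0>0$ such that each $\pi\in\Pi$ admits a function $v$ with the following property. Let $(P',U')\in\gM$ satisfy $P'_e\ge P_e/2$ and $\|U_e'-U_e\|_\infty\le\epsilon_0$ for all $e$. In this model, for any initial state and any $x$, the count
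\[
N=\#\{t:\ e_t\text{ is active and }X_t\in[0,H]\}
\]
satisfies $\PB(N\ge k)\le C\rho^k$.
\end{lemma}

\begin{proof}
Fix a median $m_e$ of each $U_e$. For each $s$, choose an edge $e(s)=(s,a,s^+)$ of maximal weight among those leaving $s$. Its weight is at least $1/|\gE|$. Let $v$ solve $v(s)=m_{e(s)}+\gamma v(s^+)$ for all $s$. Put
\[
\tilde R_t=R_t+\gamma v(S_{t+1})-v(S_t),\qquad\tilde X_t=X_t-v(S_t),
\]
so that $\tilde X_{t+1}=(\tilde X_t-\tilde R_t)/\gamma$.

Only finitely many functions $v$ arise as $\pi$ varies. So there are $\delta,b\in(0,1/4)$, independent of $\pi$, such that in $M$ we have $|\tilde R|\ge2\delta$ with probability at least $2b$ on each active edge. Take $\epsilon_0=b/2$. In the perturbed model that probability is at least $b$. Moreover, on $e(s)$ each of the events $\tilde R\le0$ and $\tilde R\ge0$ has probability at least $1/4$.

Choose $\ell$ with $\delta\gamma^{-\ell}>H$. Suppose $|\tilde X_t|\ge\delta$. With probability at least $(8|\gE|)^{-\ell}$, the next $\ell$ steps follow the chosen edges and have $\tilde R_i\tilde X_i\le0$. Then $|\tilde X_{t+\ell}|>H$, so $X_{t+\ell}\notin[0,H]$. Suppose instead that $|\tilde X_t|<\delta$. Given that $e_t$ is active, we have $|\tilde X_{t+1}|\ge\delta$ with probability at least $b$.

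Now run the process until either $|\tilde X_t|\ge\delta$, or $|\tilde X_t|<\delta$ and an active edge is drawn. If neither ever happens, then $N=0$. Thus $\PB(N\le\ell+1)\ge b(8|\gE|)^{-\ell}$ from every starting point. The strong Markov property gives the geometric tail.
\end{proof}

\subsection{Smoothness of Waiting Times}

The next lemma excludes cancellation in the generating function of a return time. It is related in spirit to the Dmitriev--Dynkin theorem on eigenvalues of stochastic matrices \cite{dd}. It holds for any edge weights and any set of idle edges.

\begin{lemma}\label{lem:sector}
Start the chain at $s$, and let $z$ be complex with $|z|<1$. Put $W=z^\tau$ if the chain first returns to $s$ at a finite time $\tau$ using only idle edges, and $W=0$ otherwise. Then
\[
\EB|1-W|\le18d^4\,|1-\EB W|.
\]
\end{lemma}

\begin{proof}
We may assume $z\ne0$. Let $u(s')$ be the generating function at $z$ of the time to reach $s$ from $s'$ along idle edges, with $u(s)=1$. For $t\ge1$ let $\Xi_t=\EB[W\mid e_0,\dots,e_{t-1}]$. Put $\delta=1/(2d^2)$ and $\Omega_0=\{\sup_{t\ge1}|1-\Xi_t|\le\delta\}$. Since $|W|\le1$, we have $|1-W|^2\le2\,\mathrm{Re}(1-W)$. Doob's inequality then gives
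\[
\PB(\Omega_0^c)\le\delta^{-2}\,\EB|1-W|^2\le8d^4|1-\EB W|.
\]

On $\Omega_0$ we have $W\ne0$ almost surely. So the excursion is a closed walk, and $\Xi_t=z^tu(S_t)$ for $1\le t\le\tau$. Set $\Xi_0=1$, so that this formula also holds at $t=0$. All principal arguments satisfy $|\Arg\Xi_t|\le\pi\delta/2$. Hence
\[
\Arg\Xi_{t+1}-\Arg\Xi_t=a(S_t,S_{t+1}),\qquad a(s_1,s_2):=\Arg\frac{z\,u(s_2)}{u(s_1)},
\]
and each of these increments has modulus at most $\pi\delta$.

Partition the transitions of the closed walk into simple cycles, and write $\Arg z=2\pi\varphi$. The factors $u$ cancel around a cycle. So the sum of $a$ over a cycle of length $\ell\le d$ is $2\pi\ell(\varphi-m/\ell)$ for an integer $m$, and $|\varphi-m/\ell|\le\delta/2=1/(4d^2)$. Distinct fractions with denominators at most $d$ differ by at least $1/d^2$. The fraction $m/\ell$ is therefore determined by $z$, and so is the sign of every cycle sum.

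Since $\Arg W$ is the total of the cycle sums, there is a nonrandom $\varsigma\in\{-1,1\}$ with $\varsigma\,\mathrm{Im}\,W\ge0$ on $\Omega_0$. Thus $\EB|\mathrm{Im}\,W|\le|\EB\,\mathrm{Im}\,W|+2\PB(\Omega_0^c)$. Adding $\EB\,\mathrm{Re}(1-W)\le|1-\EB W|$ completes the proof.
\end{proof}

Call $h\in\RB^\gE$ \emph{centered} if $\sum_{s'}P_{(s,a,s')}h_{(s,a,s')}=0$ for all $(s,a)$.

\begin{lemma}\label{lem:wait}
Let $h$ be centered with $\|h\|_\infty\le1$. Run the chain from $s$ with weights $w_e(1+\theta h_e)$. Let $\lambda_\theta(s;\cdot)$ be the joint law of the time and identity of the first active edge, with an extra point $\infty$ in case there is none. Then $\theta\mapsto\lambda_\theta(s;\cdot)$ is $C^3$ from $[-1/2,1/2]$ to $\ell^1$. Its first three derivatives are bounded by a constant depending only on $|\gE|$.
\end{lemma}

\begin{proof}
Let $Z_\theta$ be the substochastic $d\times d$ matrix of idle transitions. For $|z|<1$ let $\chi(z,\theta)=\det(I-zZ_\theta)$, which is nonzero. Let $u_s$ and $W_s$ be the objects of Lemma~\ref{lem:sector} for the state $s$ and parameter $\theta$. The first passage decomposition gives
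\[
(I-zZ_\theta)^{-1}(s',s)=\frac{u_s(s')}{1-\EB_\theta W_s}.
\]
Put $g_e=h_e/(1+\theta h_e)$. Then $|g_e|\le2$, and $\EB_\theta g_{e_0}=0$ from every initial state. By Jacobi's formula,
\[
\frac{\partial_\theta\chi}{\chi}
=-\sum_s\frac{z\sum_{s'}\partial_\theta Z_\theta(s,s')\,u_s(s')}{1-\EB_\theta W_s}
=\sum_s\frac{\EB_\theta[g_{e_0}(1-W_s)]}{1-\EB_\theta W_s}.
\]
By Lemma~\ref{lem:sector} this has modulus at most $36d^5$. Hence $|\chi(z,\theta)/\chi(z,0)|$ lies in $[e^{-18d^5},e^{18d^5}]$ for $|\theta|\le1/2$.

For an active edge $e$ leaving the state $s_e$, let
\[
f(z,\theta)=\sum_{t\ge0}z^t\lambda_\theta(s;t,e)=(I-zZ_\theta)^{-1}(s,s_e)\,w_e(1+\theta h_e).
\]
Then $|f|\le1$. Both $\chi$ and $f\chi$ are polynomials of degree at most $d$ in each variable. After division by $\chi(z,0)$, they are polynomials in $\theta$ bounded by $e^{18d^5}$ on $[-1/2,1/2]$. So all their $\theta$-derivatives there are bounded in terms of $d$. Since $|\chi(z,\theta)/\chi(z,0)|$ is also bounded below, the quotient rule gives $|\partial_\theta^jf|\le C(d)$ for $j\le4$, $|z|<1$ and $|\theta|\le1/2$.

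As a function of $z$, $\partial_\theta^jf$ is rational of degree at most $5d$. Lemma~\ref{lem:rational} gives $\sum_t|\partial_\theta^j\lambda_\theta(s;t,e)|\le C'(d)$ for $j\le4$. Taylor's formula with integral remainder, summed over $(t,e)$, now shows that the map is $C^3$ in $\ell^1$. The mass at $\infty$ is one minus the total mass elsewhere.
\end{proof}

\begin{lemma}\label{lem:trans}
For each $(\pi,s,x)$ there is a linear functional $L$ on centered vectors such that, whenever $\|h\|_\infty\le1/2$,
\[
|L(h)|\le C\|h\|_\infty,\qquad\big|F[P(1+h),U]-F[P,U]-L(h)\big|\le C\|h\|_\infty^2.
\]
\end{lemma}

\begin{proof}
Let $h$ be centered with $\|h\|_\infty\le1$, and put $f(\theta)=F[P(1+\theta h),U]$ for $|\theta|\le1/2$. Take $v$ and $\tilde R$ from Lemma~\ref{lem:active} and its proof. Let $\tau_k$ be the time of the $k$-th active edge. We have $G=v(S_0)+\sum_t\gamma^t\tilde R_t$, and $\tilde R_t=0$ on idle edges. Define
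\[
G_k=v(S_0)+\sum_{t<\tau_{k+1}}\gamma^t\tilde R_t,\qquad f_k(\theta)=\PB_\theta(G_k\le x).
\]
If $\tau_{k+1}=\infty$, then $G_k=G$. Otherwise $G_k$ is obtained from $G$ by replacing the return from time $\tau_{k+1}$ onward with $v(S_{\tau_{k+1}})\in[0,H]$. So the events $\{G_k\le x\}$ and $\{G\le x\}$ can differ only if $X_{\tau_{k+1}}\in[0,H]$, and then $N\ge k+1$. By Lemma~\ref{lem:active}, $\|f_k-f\|_\infty\le C\rho^k$.

Given the times and identities of the first $k$ active edges, the law of $G_k$ does not depend on $\theta$. The joint law of these times and edges is a product of $k$ stochastic kernels $\lambda_\theta$. Lemma~\ref{lem:wait} and the Leibniz rule show that $f_k$ is $C^3$ with $\|f_k'''\|_\infty\le Ck^3$. They also show that $f_k'(0)$ is linear in $h$.

Apply Lemma~\ref{lem:interp} to $f_k-f_{k-1}$ with $\ell=\rho^{k/3}$. Its first two derivatives are bounded by $Ck^3\rho^{k/3}$, which is summable. Since $f_0$ is constant, $f$ is $C^2$ with $\|f'\|_\infty+\|f''\|_\infty\le C$. Moreover $L(h)=f'(0)=\lim_kf_k'(0)$ is linear in $h$. Taylor's formula and rescaling of $h$ give the claim.
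\end{proof}

\subsection{Perturbation of the Rewards}

Let $(P',U')$ be as in Lemma~\ref{lem:active}. Draw the edges using $\pi$ and $P'$, and let $\sigma_j$ be the time of the $j$-th noisy edge. Let $G^{(j)}$ be the return when the first $j$ noisy rewards are drawn from $U'$ and the later ones from $U$. Using the rewards of $G^{(j-1)}$, put
\[
Y_j=\gamma^{-\sigma_j}\Big(x-\sum_{t\ne\sigma_j}\gamma^tR_t\Big),\qquad
\gR_j[P',U'](\alpha)=\EB\big[\alpha_{e_{\sigma_j}}(Y_j);\ \sigma_j<\infty\big].
\]
Here $\alpha$ is any element of $\DB$ that vanishes outside $[0,1)$.

\begin{lemma}\label{lem:reward}
We have $|\gR_j[P',U'](\alpha)|\le C\rho^j\|\alpha\|$ and
\begin{equation}\label{eq:tele}
F[P',U']-F[P',U]=\sum_{j\ge1}\gR_j[P',U'](U'-U).
\end{equation}
For fixed $j$ and $\alpha$, $\gR_j[P',U'](\alpha)\to\gR_j[P,U](\alpha)$ as $(P',U')\to(P,U)$, uniformly in $(\pi,s,x)$.
\end{lemma}

\begin{proof}
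If $Y_j\in[0,1]$, then $X_{\sigma_j}=Y_j+\sum_{t>\sigma_j}\gamma^{t-\sigma_j}R_t$ lies in $[0,H]$. The history up to the edge $e_{\sigma_j}$ follows the model $(P',U')$, and noisy edges are active. By Lemma~\ref{lem:active},
\[
\PB(\sigma_j<\infty,\ X_{\sigma_j}\in[0,H])\le C\rho^j.
\]
This proves the first claim. Applied to $j+1$, it also gives $\PB(G^{(j)}\le x)\to F[P',U']$. Conditioning on everything except $R_{\sigma_j}$ shows that
\[
\PB(G^{(j)}\le x)-\PB(G^{(j-1)}\le x)=\gR_j[P',U'](U'-U).
\]
Summing over $j$ proves \eqref{eq:tele}.

C\`adl\`ag functions on $[0,1]$ are uniform limits of right-continuous step functions. So, for the last claim, we may take $\alpha_e=\ind_{[y,y')}$ on one edge $e$, with $0\le y<y'\le1$, and $\alpha=0$ on the other edges. Let $G^{[y]}$ be obtained from $G^{(j-1)}$ by replacing $R_{\sigma_j}$ with $y\ind\{e_{\sigma_j}=e\}$ when $\sigma_j<\infty$. Then
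\[
\gR_j[P',U'](\alpha)=\PB(G^{[y]}\le x)-\PB(G^{[y']}\le x).
\]
Change the laws of the first $j-1$ noisy rewards from $U'$ to $U$, one at a time. Each of the two probabilities moves by at most $(j-1)\|U'-U\|$.

After this change, $G^{[y]}$ is the return of an MRP on $\gS\times\{0,\dots,j\}$, whose second coordinate counts noisy edges up to $j$. Its kernel under $P'$ differs from its kernel under $P$ by a relative amount of at most $\max_e|P'_e/P_e-1|$. By Theorem~\ref{thm:pert}, replacing $P'$ by $P$ moves each probability by an amount that tends to zero uniformly in $(\pi,s,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:had}]
Near $J$ we have $P_e'=J_e'(1)$ and $U_e'=J_e'/J_e'(1)$, and these depend smoothly on $J'$. Write
\[
F[P',U']-F[P,U]=\big(F[P',U]-F[P,U]\big)+\big(F[P',U']-F[P',U]\big).
\]
Lemmas~\ref{lem:trans} and~\ref{lem:reward} give (a) in a neighborhood of $J$. Outside that neighborhood, (a) follows from $\|\Phi(J')-\Phi(J)\|\le1$.

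For $\beta\in\DB_0$, put $h_e=\beta_e(1)/P_e$ and $\alpha_e=(\beta_e-\beta_e(1)U_e)/P_e$. The vector $h$ is centered. Define the bounded linear map
\[
\dot\Phi(\beta)=L(h)+\sum_{j\ge1}\gR_j[P,U](\alpha).
\]
In the setting of (b), $(P_n/P-1)/t_n\to h$ and $(U_n-U)/t_n\to\alpha$. After division by $t_n$, the first difference above converges to $L(h)$ by Lemma~\ref{lem:trans}. The second converges to the series, by Lemma~\ref{lem:reward} and dominated convergence in $j$. Both limits are uniform in $(\pi,s,x)$. This proves (b).

For (c), take $\beta=J'-J$ with $J'\in\gM$, and let $J_n=J+t_n\beta\in\gM$. Let $\gT_n^\pi$ be the Bellman operator of $J_n$. The functions $f_n=(\Phi(J_n)^\pi-F^\pi)/t_n$ are regular and satisfy $f_n=\gT_n^\pi f_n+\gB^\pi\beta$. They converge uniformly to $f=\dot\Phi(\beta)^\pi$, which is therefore regular.

Each $f_m$ is a multiple of a difference of distribution functions, so $\gT^\pi_nf_m\to\gT^\pi f_m$ uniformly as $n\to\infty$. The operators have supremum norm at most one, so $\gT_n^\pi f_n\to\gT^\pi f$. Hence $f$ solves \eqref{eq:lin}. Linearity and continuity in $\beta$ extend this to $\DB_0$.
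\end{proof}

\section{Omitted Proofs in Section~\ref{sec:analysis}}

We first note that the suprema in our statements are measurable. Suppose $\pi$ and $\pi'$ have the same support at each state. In every model, Theorem~\ref{thm:pert} bounds the KS distance between their returns by a constant times $\max|\pi'/\pi-1|$, the maximum being over the support. There are finitely many support patterns. So the supremum of a KS error over any $\Pi_0$ equals its supremum over a fixed countable subset of $\Pi_0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\iota=\log(2|\gS|^2|\gA|/\delta)$. The bound is trivial if $3\iota>np_{\min}$. Otherwise, by the multiplicative Chernoff bound, with probability at least $1-\delta$ the numbers $h_e=\hat P_e/P_e-1$ satisfy $h_e^2\le3\iota/(nP_e)$ for all $e\in\gE$. This event involves neither the policy nor the rewards.

For any $\pi$ and $U$, the two induced MRPs are related by $h_s=\EB[h_{e_0}\mid S_0=s,R_0,S_1]$. By Jensen's inequality, $\|h_s\|^2_{L^2}\le3\iota D/n$ and $\|h_s\|_\infty^2\le3\iota/(np_{\min})$. Now apply Theorem~\ref{thm:pert}.
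\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for $d^2/p$ and for $H$ separately. Below, $c_0$ is a small absolute constant.

\emph{The term $d^2/p$.} Let $m=\lfloor d/2\rfloor$. The states are $u_1,\dots,u_{m+1}$ and $v_2,\dots,v_m$, and we set $v_{m+1}=u_1$. The state $u_{m+1}$ is absorbing and pays $1$. All other rewards are $0$. From $v_i$ with $i\le m$, the chain moves to $v_{i+1}$. From $u_i$ with $i\le m$, action $a\in\{0,1\}$ leads to $u_{i+1}$ with probability $p(1+\Delta\ind\{a=\sigma_i\})$, and otherwise to $v_{i+1}$. Here $\sigma\in\{0,1\}^m$ is unknown and $\Delta=\min\{1,c_0/\sqrt{np}\}$.

Under a deterministic policy, the return from $u_1$ is $H\gamma^{mT}$, where $T$ is geometric. Take $\sigma$ and $\sigma'$ at Hamming distance at least $m/8$, and use the policy that plays $\sigma_i$ at $u_i$. The success probability of $T$ is $q=p^m(1+\Delta)^m\le1/2$ in the model $\sigma$. It is $q'\le q(1+\Delta)^{-m/8}$ in the model $\sigma'$. With $k=\lceil1/q\rceil$, the KS distance between the two returns is at least
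\[
(1-q')^k-(1-q)^k\ge k(q-q')(1-q)^{k-1}\ge\tfrac14\big(1-(1+\Delta)^{-m/8}\big).
\]
This is at least a constant times $\min\{1,m\Delta\}$.

The Kullback--Leibler divergence between the data laws of any two of these models is at most $4nmp\Delta^2\le4c_0^2m$. By the Varshamov--Gilbert bound, there are more than $2^{m/8}$ vectors $\sigma$ at pairwise distance at least $m/8$. Fano's method \cite[Lemma~2.9 and Theorem~2.5]{tsybakov} gives the lower bound.

\emph{The term $H$.} Take the states $0$ and $1$, with reward equal to the state. Whatever the state and action, the next state is $1$ with probability $1/2$ in one model and $1/2+\Delta$ in the other. Here $\Delta=c_0\min\{H^{-1/2},n^{-1/2}\}$. Let $G$ and $G'$ be the two returns from state $0$, with distribution functions $F\ge F'$. Put $m_0=\EB G$. Then $\int(F-F')\,dx=b$, where $b:=\Delta\gamma H\le\sqrt H$.

The variable $G$ is symmetric about $m_0$. The variable $G'$ has variance at most $H/4$ and a nonpositive third cumulant. Hence
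\[
\int(x-m_0)^2(F-F')\,dx=\tfrac13\EB(G'-m_0)^3\le\frac{bH}4+\frac{b^3}3\le bH.
\]
By Chebyshev's inequality, $F-F'$ has integral at least $3b/4$ over $|x-m_0|\le2\sqrt H$. So $\|F-F'\|_\infty\ge3\Delta\sqrt H/32$. The divergence between the data laws is at most $16n\Delta^2\le16c_0^2$. Le Cam's two-point method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:donsker}]
For $e=(s,a,s')$, consider the variable that equals the reward if the next state is $s'$, and equals $2$ otherwise. Its distribution function agrees with $J_e$ on $[0,1]$. The DKW inequality \cite{massart} and a union bound give $\PB(\sqrt n\|\hat J_n-J\|>u)\le2|\gE|e^{-2u^2}$. Part (a) now follows from Theorem~\ref{thm:had}(a).

The space $\DB_0$ is closed and contains $\sqrt n(\hat J_n-J)$, so it contains $\GB$ almost surely. Theorem~\ref{thm:had} and Lemma~\ref{lem:delta} give (b), with $\ZB=\dot\Phi(\GB)$.
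\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Fix an irrational $p\in(0,1)$. Its empirical frequency $\hat p$ never equals $p$.

(a) Take Bernoulli$(p)$ rewards and $\gamma=1/2$. The true return law has no atoms, and the rewards are the binary digits of the return. By the strong law of large numbers, the laws for $p$ and $\hat p$ are mutually singular.

(b) We use the tribes construction known from the coin problem \cite{brody}. The states are $u$ and $v$. The action \emph{try} keeps the chain at $u$ with probability $p$ and otherwise moves it to $v$. At $v$ it has no effect. The action \emph{check} moves the chain to $u$, and pays $1$ if it is taken at $u$. All other rewards are $0$.

Start at $u$. Play $k$ rounds, each made of $m$ tries and one check, and then try forever. For this policy, $\PB(G\le0)=(1-p^m)^k$. Take $b$ strictly between $p$ and $\hat p$, and let $k=\lceil b^{-m}\rceil$. As $m\to\infty$, one of $(1-p^m)^k$ and $(1-\hat p^m)^k$ tends to $0$ and the other to $1$.
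\end{proof}

\section{Omitted Proofs in Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
The vectors $(R_i^{s,a},S_i^{s,a})_{s,a}$, $i\le n$, are i.i.d. The family $\hat J_n$ is their empirical measure indexed by a Donsker class of indicators. The bootstrap model lies in $\gM$ almost surely. By Theorem~\ref{thm:had} and Lemma~\ref{lem:delta}, $\sqrt n\|\hat F_n-F\|_{\Pi_0}$ converges in law to $\|\ZB\|_{\Pi_0}$. So does $\sqrt n\|\hat F_n^*-\hat F_n\|_{\Pi_0}$, conditionally on the data and in probability. In particular $\hat\rho_n=O_P(n^{-1/2})$.

Suppose $\|\ZB\|_{\Pi_0}$ is not almost surely zero. By Lemma~\ref{lem:gauss}, $\sqrt n\hat\rho_n$ converges in probability to its $(1-\alpha)$-quantile, and the coverage tends to $1-\alpha$.

Suppose instead that $\|\ZB\|_{\Pi_0}=0$ almost surely, and fix $\pi\in\Pi_0$. Then $\gB^\pi\GB=0$ by \eqref{eq:lin}. For each $(s,x)$, the variable $\sqrt n\,\gB^\pi(\hat J_n-J)(s,x)$ is a normalized sum of bounded centered i.i.d.\ terms, and it converges in law to zero. So it is almost surely zero. By right-continuity, $\gB^\pi\hat J_n=F^\pi$ almost surely. This says that $F^\pi$ solves the empirical Bellman equation, so $\hat F_n^\pi=F^\pi$. Countably many policies determine the supremum, and hence $\|\hat F_n-F\|_{\Pi_0}=0$ almost surely.
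\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:rational}
Let $f(z)=\sum_ta_tz^t$ be a rational function of degree at most $m$ with $|f|\le B$ on the open unit disc. Then $\sum_t|a_t|\le(1+\pi m)B$.
\end{lemma}
\begin{proof}
The function has no pole on the closed disc. Hardy's inequality \cite[Section~3.6]{duren}, applied to $f'$, gives $\sum_{t\ge1}|a_t|\le\frac12\int_{|z|=1}|f'(z)|\,|dz|$. Spijker's lemma \cite{spijker} bounds the integral by $2\pi mB$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $g$ be $C^3$ on an interval of length $1$, and let $0<\ell\le1$. For $j=1,2$ and an absolute constant $C$,
\[
\|g^{(j)}\|_\infty\le C\big(\ell^{-j}\|g\|_\infty+\ell^{3-j}\|g'''\|_\infty\big).
\]
\end{lemma}
\begin{proof}
At any point, write Taylor's formula for the steps $\ell/4$ and $\ell/2$ toward the farther endpoint. Solve the two equations for $g'$ and $g''$.
\end{proof}

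\begin{lemma}[Delta method]\label{lem:delta}
Let $\hat J_n$ be the empirical measure of an i.i.d.\ sample indexed by a uniformly bounded Donsker class, with $\sqrt n(\hat J_n-J)\cweak\GB$. Let $\hat J_n^*$ be its bootstrap version. Suppose both take values in the domain of a map $\Phi$ that is Hadamard differentiable at $J$, tangentially to a subspace containing $\GB$. Then $\sqrt n(\Phi(\hat J_n)-\Phi(J))\cweak\dot\Phi(\GB)$. Moreover, $\sqrt n(\Phi(\hat J_n^*)-\Phi(\hat J_n))$ has the same limit conditionally on the data, in probability.
\end{lemma}
\begin{proof}
See Theorems 20.8, 23.7 and 23.9 of \cite{vdv}.
\end{proof}

\begin{lemma}\label{lem:gauss}
The norm of a tight centered Gaussian element of $\ell^\infty(T)$ that is not almost surely zero has a continuous distribution function, which is strictly increasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
See \cite{gmr}.
\end{proof}

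\end{document}
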